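\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,framed,fullpage,times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewenvironment{proof}{\noindent\textbf{Proof:}}{$\blacksquare$\medskip}
\newenvironment{prevproof}[2]{\noindent\textbf{Proof (#1~\ref{#2}):}}{$\blacksquare$\medskip}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\neut}{\mathscr{N}}
\newcommand{\wit}{\mathscr{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Coalescent-based species tree estimation with gene-specific rates:\\ a self-calibrating Farris transform}
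\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genes differ in their genealogies, and also in their lengths and in how fast they mutate. We determine, up to constant factors, how much sequence data is needed to reconstruct a species phylogeny under the multispecies coalescent and the Jukes--Cantor model when every gene has its own length and its own unknown mutation rate.

Dasarathy, Mossel, Nowak and Roch showed that, up to logarithmic factors, $1/f\vee 1/(f^2\sqrt k)$ genes of length $k$ resolve branches of length $f$ without a molecular clock. They assumed that all genes share one rate and one length, and that $k$ is at least a power of $1/f$. Hill and Roch later showed that random rates can raise the requirement to order $f^{-2}$.

We prove that, for any fixed number $n\ge4$ of species, the optimal number of genes is of order
\[
\frac1f+\frac1{f^2\sqrt k}+\frac1{f^2}\min\Big\{\sigma,\frac1{\Delta\sqrt k}\Big\},
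\]
where $\sigma$ is the spread of the gene rates and $\Delta$ measures how far the phylogeny is from having a clock. Genes of different lengths contribute additively. In particular, violating the clock helps: on a phylogeny bounded away from a clock, rate variation costs only a constant factor. The unrooted tree is recovered for every $k\ge1$, and the rooted tree once $k$ is at least logarithmic in $1/f$. The algorithm runs in polynomial time and is given neither $\sigma$ nor $\Delta$. We also show that the formula fails for three species.
\end{abstract}

\section{Introduction}

A species phylogeny is now usually estimated from many genes at once. Two layers of randomness separate it from the data. Each gene has its own genealogy, which may disagree with the phylogeny because of incomplete lineage sorting. The standard model for this layer is the multispecies coalescent (MSC)~\cite{RY03}. The genealogy in turn is seen only through the substitutions that it leaves on a sequence of finite length. A basic question is how the number of genes $m$ and their length $k$ must grow as the shortest internal branch length $f$ tends to zero.

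When all genes mutate at the same rate, the question is well understood. Mossel and Roch~\cite{MR10} showed that order $1/f$ genes suffice if the sequences are very long. Dasarathy, Nowak and Roch~\cite{DNR15} showed that order $1/f^2$ genes suffice at any length. Mossel and Roch~\cite{MR17} found the trade-off $m\asymp1/(f^2\sqrt k)$ between these extremes, with an algorithm that requires a molecular clock. Dasarathy, Mossel, Nowak and Roch~\cite{DMNR22} removed the clock by means of a stochastic Farris transform. Their main theorem states that
\begin{equation}\label{eq:dmnr}
m\ \ge\ \mathrm{poly}(\log f^{-1})\Big(\frac1f\vee\frac1{f^2\sqrt k}\Big)
\end{equation}
genes suffice, provided that $k$ is at least a fixed positive power of $1/f$.

Real genes share neither a rate nor a length, and~\cite{DMNR22} poses the removal of both assumptions as an open problem. Unequal rates are a serious obstacle. The methods that improve on $1/f^2$ all look at the genes on which two species are most similar, since those genes coalesced soon after a speciation. If rates vary, the most similar genes may simply be the slowest ones. Hill and Roch~\cite{HR25} proved that the obstacle is real: with random rates, order $f^{-2}$ genes are needed to estimate a pairwise distance to accuracy $f$, and also to resolve a three-leaf tree when the rates are gamma distributed. On the positive side, identifiability and consistency are known under several kinds of rate variation~\cite{CK15,LK19,ALR19}. We know of no earlier upper bound better than $f^{-2}$ that allows unknown gene-specific rates.

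We solve the problem for phylogenies with at least four species, with matching upper and lower bounds. The answer depends on a quantity that plays no role when rates are equal, namely the amount $\Delta$ by which the clock fails. A difference in depth between two leaves is the same for all genealogies, so it can serve as a ruler from which the rate of a gene is read. When $\Delta$ is bounded below, we obtain~\eqref{eq:dmnr} without its logarithmic factors for every fixed rate distribution, the gamma distribution included. As $\Delta$ decreases to $1/\sqrt k$, the worst-case requirement rises to $f^{-2}$. Our main tool is a version of the stochastic Farris transform that is exact on every gene and has no parameter to estimate.

Section~\ref{sec:back} contains the formal statements and Section~\ref{sec:ideas} describes the algorithm. Complete proofs follow in Sections~\ref{sec:models}--\ref{sec:lower}.

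\section{Background and main results}\label{sec:back}

\subsection{Basic definitions}

The model is that of~\cite{DMNR22}, with a rate and a length attached to each gene. Further details are in Section~\ref{sec:models}. We write $\wedge$ and $\vee$ for minimum and maximum.

\paragraph{Species phylogeny and gene trees.}
\begin{definition}[Species phylogeny]
A species phylogeny $S$ is a rooted binary tree on $n$ labelled leaves, with an infinite edge above the root. Each edge $e$ has a length $\tau_e$ in coalescent units and a mutation rate $\mu_e$. Its \emph{weighted length} is $\mu_e\tau_e$. The \emph{depth} $h_a$ of a leaf $a$ is its weighted distance from the root. The \emph{clock violation} of $S$ is
\[
\Delta=1\wedge\max_{a,b}|h_a-h_b|.
\]
\end{definition}

Fix constants $0<\mu_L\le\mu_U$ and $0<\lambda<1\le D$. For $f\in(0,1]$, let $\cS(f)$ be the class of phylogenies in which all $\mu_e$ lie in $[\mu_L,\mu_U]$, leaf edges have weighted length at least $\lambda$, depths are at most $D$, and internal edges have $\tau_e\ge f$. For suitable constants this class contains the one in~\cite{DMNR22}, where $n$ is fixed and edge lengths are bounded.

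We write $\anc(a,b)$ for the most recent common ancestor of $a$ and $b$ in $S$. We say that $ab|c$ \emph{holds} if $\anc(a,b)$ is strictly below $\anc(a,c)=\anc(b,c)$. In that case $\tau_{ab|c}\ge f$ denotes the coalescent length of the path between these two vertices. Otherwise $\tau_{ab|c}=0$.

Each gene has a genealogy drawn independently from the MSC on $S$, with one lineage per species. The \emph{level} of a point of $S$ is its signed weighted height above the root, so leaf $a$ is at level $-h_a$. Let $T_{ab}$ be the level at which the lineages of $a$ and $b$ coalesce. The gene tree is obtained by multiplying all weighted lengths in the genealogy by the \emph{rate} $\rho$ of the gene. Its metric is therefore
\begin{equation}\label{eq:metric}
\delta_{ab}=\rho\,(h_a+h_b+2T_{ab}).
\end{equation}
We write $G$ for the pair formed by the genealogy and the rate.

\begin{definition}[Gene rates]
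Fix a constant $\Lambda\ge2$. The rates $\rho_1,\dots,\rho_m$ are independent positive random variables, independent of the genealogies, with
\[
\P[1/\Lambda\le\rho_i\le\Lambda]\ge1/2\qquad\text{for all }i.
\]
Their \emph{spread} is the least $\sigma\in[0,1]$ such that all $\rho_i$ lie in $[1,1+\sigma]$ almost surely. If there is no such number, $\sigma=1$.
\end{definition}

The laws of the rates are unknown and may differ between genes. The definition covers any deterministic rates in $[1/\Lambda,\Lambda]$. For suitable $\Lambda$, it also covers i.i.d.\ rates from any fixed distribution on $(0,\infty)$. The left endpoint $1$ is a normalization, since a common factor can be moved into the $\mu_e$. The setting of~\cite{DMNR22} is $\sigma=0$.

\paragraph{Sequence data and inference problem.}
Gene $i$ has $k_i\ge1$ sites, which evolve independently on its gene tree under the Jukes--Cantor (JC) model. We observe the state $\xi^{ij}_a$ of every site $j$ of every gene $i$ at every leaf $a$, and we wish to recover the topology of $S$. We absorb the customary factor $4/3$ into the $\mu_e$. Thus, if $\chi$ is $+1$ on purines and $-1$ on pyrimidines, then at each site
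\begin{equation}\label{eq:corr}
\E[\chi(\xi_a)\chi(\xi_b)\mid G]=e^{-\delta_{ab}}.
\end{equation}
Unless stated otherwise, constants depend only on the \emph{model constants} $\mu_L,\mu_U,\lambda,D,\Lambda$. Unnumbered constants $c,C$ may change from line to line.

\subsection{Main result}

Define the \emph{resolution} of gene $i$ and the \emph{information} in the dataset by
\begin{equation}\label{eq:J}
w_i=f+\frac1{\sqrt{k_i}}+\Big(\sigma\wedge\frac1{\Delta\sqrt{k_i}}\Big),
\qquad
J=\sum_{i=1}^m\frac{f^2}{w_i},
\end{equation}
with the convention $1/0=\infty$.

\begin{theorem}[Data requirement]\label{thm:main}
There are a constant $C_\star$ and a polynomial-time algorithm with the following property. Let $n\ge4$, $S\in\cS(f)$ and $\eps\in(0,1)$, and suppose that
\[
J\ \ge\ C_\star\log(n/\eps).
\]
Given only the sequences, $f$, $\eps$ and the model constants, the algorithm returns the unrooted topology of $S$ with probability at least $1-\eps$. If moreover $k_i\ge C_\star\log(2/f)$ for all $i$, it returns the rooted topology with probability at least $1-\eps$.
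\end{theorem}

When all genes have length $k$, the condition reads
\[
m\ \ge\ C_\star\log(n/\eps)\Big[\frac1f+\frac1{f^2\sqrt k}+\frac1{f^2}\Big(\sigma\wedge\frac1{\Delta\sqrt k}\Big)\Big].
\]
It is helpful to separate three cases.
\begin{itemize}
\item \textbf{Nearly equal rates.} If $\sigma=O(f+k^{-1/2})$, the bracket is of order $1/f\vee1/(f^2\sqrt k)$ on every phylogeny. For $n\ge4$, the case $\sigma=0$ gives the data requirement of~\cite{DMNR22}, without logarithmic factors and under a weaker condition on $k$.
\item \textbf{Arbitrary rates, far from a clock.} If $\Delta$ is bounded below, the same bound holds whatever the spread.
\item \textbf{Arbitrary rates, near a clock.} If $\sigma=1$, the bracket is of order $1/f\vee 1/(f^2(1+\Delta\sqrt k))$.
\end{itemize}

\subsection{Proof idea and further results}

\paragraph{Upper bound.}
Suppose that $xy|z$ holds. A fraction of order at least $f$ of the genes coalesce on the branch that supports this triple. We let each gene vote between $xy|z$ and $xz|y$, in such a way that uninformative genes vote exactly fairly, whatever their rates. We then estimate from gene $i$, to accuracy $w_i$, how soon the lineage of $x$ coalesces, and we count only the earliest genes. With equal lengths this retains order $mf$ informative votes among $O(mw)$ fair ones. The majority is therefore reliable once $mf\gg\sqrt{mw}$, that is, once $J\gg1$.

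\paragraph{Optimality.}
Call $S,S'\in\cS(f)$ \emph{twins} if $S$ has a three-leaf clade $((x,y),z)$, $S'$ has $((x,z),y)$ in its place, the inner edge of the clade has coalescent length $f$ in both, and the two phylogenies have the same leaf depths and agree outside the clade. For $n\ge4$ their unrooted topologies differ. Twins with any prescribed $\Delta$ exist as soon as $n\mu_Uf+\Delta\le D-\lambda$: give every internal edge length $f$ and adjust the leaf edges. Let $\pi_\sigma$ be the law with density $2(\rho-1)/\sigma^2$ on $[1,1+\sigma]$, and let $\pi_0$ be the point mass at $1$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $n\ge4$ there is a constant $C_n$ such that the following holds. Let $S,S'\in\cS(f)$ be twins with clock violation $\Delta$, let $\sigma\in[0,1]$, and let the rates be i.i.d.\ with law $\pi_\sigma$. For any lengths $k_1,\dots,k_m$, every method returns a wrong unrooted topology with probability at least $\frac14e^{-C_nJ}$ under $S$ or under $S'$.
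\end{theorem}

For fixed $n$ and $\eps\le1/8$, it is thus necessary and sufficient in the worst case that $J$ be at least of order $\log(1/\eps)$. This holds uniformly in $f$, $\sigma$, $\Delta$ and the gene lengths.

\paragraph{Three species.}
Our test for a triple uses a fourth leaf, and this cannot be avoided.

\begin{theorem}[Three species are not enough]\label{thm:three}
Take $\mu_L=\mu_U=1$, $\lambda=1/2$ and $D=\Lambda=2$, and let the $\log\rho_i$ be i.i.d.\ standard normal. For all small enough $f,\Delta>0$ there are two three-leaf phylogenies in $\cS(f)$, with clock violation $\Delta$ and different rooted topologies, such that every method errs on one of them with probability at least $\frac14e^{-Cmf(f+\Delta)}$, whatever the gene lengths.
\end{theorem}

For example, let $\Delta=f$ and $k\ge f^{-4}$. Then order $1/f$ genes suffice on four species, while order $1/f^2$ are needed on three.

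\section{Key ideas in the reconstruction algorithm}\label{sec:ideas}

Fix an ordered quadruple $(x,y,z,o)$ of distinct leaves. We describe a test that looks for evidence of $xy|z$. The leaf $o$ is a reference, and need not be an outgroup in $S$. Throughout the analysis of this test, genealogies are restricted to these four leaves. We drop the gene index when only one gene is involved.

\subsection{Preliminary step: a self-calibrating Farris transform}

By~\eqref{eq:metric}, a comparison of $\delta_{xy}$ with $\delta_{xz}$ is biased by $\rho(h_y-h_z)$. The classical Farris transform (see~\cite{SS03}) removes such a bias by lengthening leaf edges. The stochastic version in~\cite{DMNR22} estimates the required lengths from many genes and then adds that much noise to the sequences. In our setting the required lengths change from gene to gene. One gene determines them only to accuracy $1/\sqrt k$, which may be far larger than $f$.

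\begin{quote}
\textbf{Key idea 1: Take the noise from other sites of the same gene. It then carries the rate of that gene exactly, and nothing has to be estimated.}
\end{quote}

Multiplying $\chi(\xi_y)$ by the value of $\chi(\xi_z)\chi(\xi_o)$ at another site has the effect of lengthening the edge to $y$ by $\delta_{zo}$. In the same way we lengthen the edge to $z$ by $\delta_{yo}$. The two leaves are then equidistant from $o$. This leads to the five quantities
\[
A=\delta_{xy}+\delta_{zo},\qquad B=\delta_{xz}+\delta_{yo},\qquad Q=\delta_{yo}+\delta_{zo},\qquad X=\delta_{xo},\qquad Y=\delta_{yz}.
\]

\begin{definition}[Self-calibrating Farris transform]
Given a gene of length $k\ge8$, form $\lfloor k/8\rfloor$ disjoint blocks of eight sites. Within a block, let $\zeta^j_{ab}$ be the value of $\chi(\xi_a)\chi(\xi_b)$ at the $j$-th site. Let $\bar A,\bar B,\bar Q,\bar X,\bar Y$ be the averages over blocks of
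\[
\zeta^1_{xy}\zeta^2_{zo},\qquad\zeta^3_{xz}\zeta^4_{yo},\qquad\zeta^5_{yo}\zeta^6_{zo},\qquad\zeta^7_{xo},\qquad\zeta^8_{yz},
\]
respectively. The \emph{vote} of the gene is $s=\mathrm{sign}(\bar A-\bar B)\in\{-1,0,1\}$. Its \emph{summary} is
\[
Z=(\bar A\wedge\bar B,\ \bar A\vee\bar B,\ \bar Q,\ \bar X,\ \bar Y).
\]
\end{definition}

Given $G$, the five averages are independent, and by~\eqref{eq:corr} their means are $e^{-A},\dots,e^{-Y}$.

Let $\neut$ be the event that neither the lineage of $y$ nor that of $z$ takes part in a coalescence below $\anc(y,z)$. Let $\cF$ be the $\sigma$-field that reveals $Z$, reveals whether $\neut$ occurs, and reveals $G$ when $\neut$ does not occur. Put $\beta=\E[s\mid\cF]$.

\begin{proposition}[Exact symmetry]\label{prop:sym}
For any law of the rate, the following hold.
\begin{enumerate}
\item[(a)] Given $\neut$, the vectors $(A,B,Q,X,Y)$ and $(B,A,Q,X,Y)$ have the same law. Moreover $\beta=0$ on $\neut$.
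\item[(b)] On $\neut^c$, $\beta>0$ implies $A<B$, and $\beta<0$ implies $A>B$.
\item[(c)] $\P[\neut^c,\,A<B]\le\tau_{xy|z}+\tau_{zo|y}$ and $\P[\neut^c,\,A>B]\le\tau_{xz|y}+\tau_{yo|z}$.
\end{enumerate}
\end{proposition}

By (a), we may select genes by any rule based on their summaries, and the votes of the genes in $\neut$ remain fair.

\subsection{Algorithm 1: the voting step}

\paragraph{Reading the rate of a gene.}
Define
\[
U=\tfrac12\big((A\wedge B)-Q+X\big),\qquad V=\tfrac12\big((A\vee B)-Q+X\big).
\]
These are the distances from $x$ at which $y$ and $z$ attach to the path from $x$ to $o$ in the gene tree, in increasing order. A small $U$ indicates an early coalescence or a slow gene, and we have to tell the two apart.

\begin{quote}
\textbf{Key idea 2: On gene trees of a suitable shape, some combinations of distances involve no coalescence time. Away from a clock they are nonzero multiples of the rate, and dividing by them cancels the rate.}
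\end{quote}

We use three \emph{rulers} $R_j$, with nominal lengths $r_j$:
\begin{align*}
R_0&=1, & R_1&=|Q-2X|, & R_2&=|X-2V|=|Q-(A\vee B)|,\\
r_0&=1, & r_1&=|h_y+h_z-2h_x|, & r_2&=|h_o-h_x|.
\end{align*}
The trivial ruler $R_0$ is meant for nearly equal rates. The algorithm never needs the values of $r_1$ and $r_2$.

If the five averages are positive, set $\widehat A=-\log\bar A,\dots,\widehat Y=-\log\bar Y$, and define $\widehat U,\widehat V,\widehat R_j$ by substitution. These last three are functions of $Z$. Let $\err$ be three times the largest of the five errors $|\widehat A-A|,\dots,|\widehat Y-Y|$, with $\err=\infty$ if some average is not positive. Every quantity with a hat is then within $\err$ of its target.

\paragraph{Fixing gene tree topologies.}
Following an idea of~\cite{DMNR22}, we keep only genes whose distances force a known shape. Let $M=D(\Lambda D+2)/\lambda$, and note that $M\ge\Lambda D+2$. For a given $j\in\{0,1,2\}$, a gene is \emph{accepted} if its five averages are at least $e^{-50M}$ and
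\[
\frac{\lambda}{2\Lambda}\le\widehat U\le\Lambda D+1,\qquad 3M\le\widehat V\le5M,\qquad
\begin{cases}
\widehat X\ge14M&\text{if }j=0,1,\\
6M\le\widehat X\le10M,\ \ \widehat Y\ge14M&\text{if }j=2.
\end{cases}
\]
The \emph{target shape} is $(((x,y),z),o)$ if $j=0,1$, and $(((x,y),o),z)$ if $j=2$.

\begin{proposition}[Shape of accepted genes]\label{prop:shape}
\leavevmode
\begin{enumerate}
\item[(a)] If the genealogy has the target shape, with levels $T_{xy}<t<u$, then $U=\rho(h_x+T_{xy})$, $V=\rho(h_x+t)$ and $B-A=2(V-U)$. If $j\ne0$, then also $R_j=\rho\,r_j$.
\item[(b)] Suppose that the gene is accepted and $\err\le1$. Then $A\ne B$. If $A<B$, the genealogy has the target shape, with $t>0$.
\end{enumerate}
Both statements remain true after exchanging $y$ with $z$ and $A$ with $B$.
\end{proposition}

\paragraph{Ranking and voting.}
Concentrating on a low quantile of the genes is the idea behind the test of~\cite{MR17}. We need a form of it that can compare genes of different lengths.

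\begin{quote}
\textbf{Key idea 3: Rank the genes by a lower confidence bound for $U/R_j$, weight each vote by the inverse of its resolution, and stop when a variance budget is spent.}
\end{quote}

The constants $k_0\ge8$, $C_0$, $C_1$ and $c_1$ below are fixed in Section~\ref{sec:vote}. A \emph{design} is a deterministic nonempty set $\cM$ of genes with $k_i\ge k_0$, together with numbers $v_i\in[f+k_i^{-1/2},3]$. Its weights and its \emph{size} are
\[
\alpha_i=\frac f{v_i}\le1,\qquad I=\sum_{i\in\cM}\frac{f^2}{v_i}.
\]

\begin{framed}
\noindent\textbf{Algorithm 1: Voting test.}

\noindent\textbf{Input:} a quadruple $(x,y,z,o)$, a ruler $j\in\{0,1,2\}$ and a design.
\begin{enumerate}
\item Compute the summary and the vote of each gene in $\cM$. Discard the genes that are not accepted.
\item Give gene $i$ the score $\log(\widehat U/\widehat R_j)-C_0v_i$, which is $+\infty$ if $\widehat R_j=0$. Sort by increasing score, breaking ties by index.
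\item Let $\cL$ be the longest initial segment with $\sum_{i\in\cL}\alpha_i^2\le C_1I$.
\item The test \emph{fires} if $\sum_{i\in\cL}\alpha_is_i\ge c_1I$.
\end{enumerate}
\end{framed}

Ruler $0$ is \emph{adequate} if $v_i\ge\sigma$ for all $i\in\cM$. Ruler $j\in\{1,2\}$ is adequate if there is $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:adequate}
r_j\ge\gamma/25,\qquad k_i\gamma^2\ge k_0,\qquad v_i\ge\frac1{\gamma\sqrt{k_i}}\qquad\text{for all }i\in\cM.
\end{equation}

\begin{proposition}[Voting test]\label{prop:vote}
There are constants $k_0,C_0,C_1,C_2,c_1,c_3>0$ for which the following hold. Say that the genes are \emph{long} if $k_i\ge C_2\log(2/f)$ for all $i\in\cM$.
\begin{enumerate}
\item[(a)] Suppose that $xy|z$ fails. Suppose also that $zo|y$ fails or that the genes are long. Then the test fires with probability at most $4e^{-c_3I}$.
\item[(b)] Suppose that $xy|z$ holds and that the ruler is adequate. Suppose also that $xy|o$ holds or that the genes are long. Then the test fires with probability at least $1-4e^{-c_3I}$.
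\end{enumerate}
\end{proposition}

Part (a) does not require an adequate ruler. We can therefore run the test with every ruler and every quadruple, without knowing which of them are useful. Section~\ref{sec:main-proof} assembles the tree from the tests that fire.

\section{Concluding remarks}

We have found the data requirement of species tree estimation when genes differ in rate and length. Some questions remain.
\begin{enumerate}
\item We locate the root only when the genes have length at least $C_\star\log(2/f)$. We do not know whether Theorem~\ref{thm:main} holds for the rooted topology with shorter genes and unknown rates.
\item For three species we prove only a lower bound, and our results do not supersede~\cite{DMNR22} in that case. The exact requirement for three species with unequal rates is open.
\item The constant in Theorem~\ref{thm:main} depends on the depth bound $D$, and the constant in Theorem~\ref{thm:lower} depends on $n$. We have not optimized either one. In particular, the question in~\cite{DMNR22} about deep phylogenies is not addressed here.
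\end{enumerate}

\appendix

\section{Models: full definitions}\label{sec:models}

\paragraph{Multispecies coalescent.}
One lineage starts at each leaf and moves up $S$. Any two lineages in the same edge $e$ merge at rate $1$ per coalescent unit, that is, at rate $1/\mu_e$ per unit of level. The restriction of this process to a subset of the leaves obeys the same rules.

A genealogy consists of a rooted binary topology and the vector $T$ of the levels of its $n-1$ internal nodes. It is \emph{admissible} if each node lies above its children and above the common ancestor in $S$ of its descendant leaves. On admissible genealogies the density is~\cite{RY03}
\begin{equation}\label{eq:density}
\varphi(T)=\prod_{\text{nodes }g}\frac1{\mu_{e(g)}}\ \exp\Big(-\sum_e\frac1{\mu_e}\int_e\binom{N_e(t)}2\,dt\Big).
\end{equation}
Here $e(g)$ is the edge containing $g$, and $N_e(t)$ is the number of lineages in $e$ at level $t$. Integrals over $T$ include a sum over topologies.

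\paragraph{Jukes--Cantor model.}
Identify the nucleotides with the group $\mathbb Z_2^2$. The state at the root of the gene tree is uniform. Along an edge of length $\delta$, the state is kept with probability $e^{-\delta}$ and is otherwise resampled uniformly. Let $(\chi_a)$ be characters, one for each leaf, whose product is trivial. The increments along different edges are independent, which gives the standard formula~\cite{ES93}
\begin{equation}\label{eq:fourier}
\E\Big[\prod_a\chi_a(\xi_a)\,\Big|\,G\Big]=\exp\Big(-\sum\nolimits'\delta_e\Big).
\end{equation}
The sum is over the edges $e$ for which the product of the $\chi_a$ on one side of $e$ is nontrivial. Equation~\eqref{eq:corr} is a special case.

\paragraph{Concentration.}
We use Hoeffding's inequality and the following form of Chernoff's bound. If $W$ is a sum of independent $[0,1]$-valued variables and $\nu>0$, then
\begin{equation}\label{eq:chernoff}
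\E W\le\nu\ \Rightarrow\ \P[W\ge2\nu]\le e^{-\nu/3},
\qquad
\E W\ge\nu\ \Rightarrow\ \P[W\le\nu/2]\le e^{-\nu/8}.
\end{equation}

\section{Self-calibrating transform: proofs}\label{sec:transform}

\begin{prevproof}{Proposition}{prop:sym}
(a) On $\neut$, the lineages of $y$ and $z$ reach $\anc(y,z)$ without having merged with any other. From there on the coalescent treats them alike. Hence, given $\neut$, the law of $(\rho,(T_{ab}))$ is invariant under exchanging the labels $y$ and $z$ in the array $(T_{ab})$. With $h=h_x+h_y+h_z+h_o$, we have
\[
A=\rho(h+2T_{xy}+2T_{zo}),\qquad B=\rho(h+2T_{xz}+2T_{yo}).
\]
So the exchange swaps $A$ and $B$. By~\eqref{eq:metric}, it fixes $Q$, $X$ and $Y$. This proves the first claim. It follows that, given $\neut$, the pairs $(Z,s)$ and $(Z,-s)$ have the same law. Thus $\beta=0$ on $\neut$.

(b) Given $G$, the numbers of $+1$ terms in $\bar A$ and $\bar B$ are independent binomials, independent of the other three averages. They have the same number of trials, and success probabilities $p_A=(1+e^{-A})/2$ and $p_B=(1+e^{-B})/2$. For $l>l'$, the probability of the outcome $(l,l')$ divided by that of $(l',l)$ is
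\[
\Big(\frac{p_A(1-p_B)}{p_B(1-p_A)}\Big)^{l-l'}.
\]
This ratio is larger than $1$ only if $A<B$, and smaller than $1$ only if $A>B$.

(c) If $A<B$, the four-point condition shows that the unrooted gene topology is $xy|zo$. On $\neut^c$ there is a coalescence below $\anc(y,z)$. At or beneath it lies a cherry of the genealogy, which must be $\{x,y\}$ or $\{z,o\}$. The lineages of $x$ and $y$ merge below $\anc(y,z)$ with probability $1-e^{-\tau_{xy|z}}\le\tau_{xy|z}$. Those of $z$ and $o$ do so with probability at most $\tau_{zo|y}$. The second bound is symmetric.
\end{prevproof}

\begin{prevproof}{Proposition}{prop:shape}
Put $u_*=\rho(h_x+T_{xo})$ and, for $a\in\{y,z\}$,
\[
u_a=\tfrac12(\delta_{xa}+\delta_{xo}-\delta_{ao})=\rho(h_x+T_{xa}+T_{xo}-T_{ao}).
\]
Then $U=u_y\wedge u_z$, $V=u_y\vee u_z$ and $B-A=2(u_z-u_y)$. The two largest of $T_{xa},T_{xo},T_{ao}$ are equal, so
\begin{equation}\label{eq:attach}
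u_a=\rho(h_x+T_{xa})\ \text{ if }T_{xa}<T_{xo},\qquad
u_a\ge u_*\ \text{ if }T_{xa}=T_{xo},\qquad
u_a=u_*\ \text{ if }T_{xa}>T_{xo}.
\end{equation}

(a) The formulas for $U$, $V$ and $B-A$ follow from~\eqref{eq:attach}. If $j=1$, then $T_{xo}=T_{yo}=T_{zo}$, so $Q-2X=\rho(h_y+h_z-2h_x)$. If $j=2$, then $V=u_*$, so $X-2V=\rho(h_o-h_x)$.

(b) The lineage of $x$ cannot coalesce inside its leaf edge, so~\eqref{eq:attach} gives $U\ge\rho\lambda$. Acceptance and $\err\le1\le M/2$ then give
\[
U\le\Lambda D+2\le M,\qquad\rho D\le M,\qquad 2.5M\le V\le5.5M.
\]
In particular $U<V$, so $A\ne B$. Also $|X-2u_*|=\rho|h_o-h_x|\le M$. Suppose that $A<B$, so that $U=u_y$ and $V=u_z$.

If $j=0,1$, then $X\ge13.5M$, whence $u_*\ge6.25M>V$. By~\eqref{eq:attach}, $T_{xy}<T_{xz}<T_{xo}$. Since $\rho(h_x+T_{xz})=V>\rho D$, we have $T_{xz}>0$.

If $j=2$, then $X\ge5.5M$, whence $u_*\ge2.25M$. This exceeds both $U$ and $\rho D$, so $T_{xy}<T_{xo}$ and $T_{xo}>0$. Moreover
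\[
3M\le Y-X=\rho(h_y+h_z-h_x-h_o)+2\rho(T_{yz}-T_{xo})\le2M+2\rho(T_{yz}-T_{xo}),
\]
so $T_{yz}>T_{xo}$. In both cases the genealogy has the target shape and $t>0$. The last sentence of the proposition holds because $U$, $V$, $R_j$, $r_j$ and the acceptance rule are symmetric in $y$ and $z$.
\end{prevproof}

We need two more facts about a single gene.

\begin{lemma}[Deviation of the estimates]\label{lem:dev}
There is a constant $c_0>0$ such that, for $k\ge8$ and $0<\theta\le1$,
\[
\P[\text{accepted},\ \err\ge\theta\mid G]\le10e^{-c_0k\theta^2}.
\]
If $A,B,Q,X,Y\le50M$, the same bound holds for $\P[\err\ge\theta\mid G]$.
\end{lemma}
\begin{proof}
Suppose that two numbers differ by less than $e^{-50M}\theta/6$ and that one of them is at least $e^{-50M}$. Then both are positive, and their logarithms differ by less than $\theta/3$. So in either statement, the event forces one of the five averages to be at least $e^{-50M}\theta/6$ away from its conditional mean. Apply Hoeffding's inequality to the $\lfloor k/8\rfloor\ge k/16$ blocks.
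\end{proof}

Suppose that $xy|z$ holds, and let $0<p\le\tau_{xy|z}$. Let $\wit(p)$ be the event that
\begin{itemize}
\item $1/\Lambda\le\rho\le\Lambda$, and the genealogy has the target shape, with levels $T_{xy}<t<u$;
\item $x$ and $y$ coalesce less than $p$ coalescent units above $\anc(x,y)$;
\item $\rho(h_x+t)\in[4M,4.25M]$ and $\rho(h_x+u)\in[9M,10M]$.
\end{itemize}

\begin{lemma}[Informative genes]\label{lem:wit}
There is a constant $c_2>0$ such that $\P[\wit(p)]\ge c_2p$. On $\wit(p)$, the event $\neut$ fails and
\[
\lambda/\Lambda\le U\le\Lambda D,\qquad B-A\ge6M,\qquad A,B,Q,X,Y\le50M.
\]
If in addition $\err\le\lambda/(2\Lambda)$, then the gene is accepted and $s=1$.
\end{lemma}
\begin{proof}
Condition on a value of $\rho$ in $[1/\Lambda,\Lambda]$, a range of probability at least $1/2$. Below the root, each of the six pairs of lineages shares an edge for at most $D/\mu_L$ coalescent units. So, with probability at least $pe^{-6D/\mu_L}$, the lineages of $x$ and $y$ merge as required and no other merger occurs below the root. The windows prescribed for $t$ and $u$ are disjoint, lie in $(0,10M\Lambda]$, and have length at least $M/(4\Lambda)$. The three remaining lineages therefore merge as required with probability bounded below by a constant. This proves the first claim.

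The event $\neut$ fails because $p\le\tau_{xy|z}$. The bounds on $U$ and $B-A$ follow from Proposition~\ref{prop:shape}(a), since $\lambda\le h_x+T_{xy}\le D$. As $\rho D\le M$, every $\delta_{ab}$ is within $2M$ of $2\rho(h_x+T_{ab})$, and within $M$ if $a=x$. Hence all distances are at most $22M$. If $j=0,1$, we get $X\ge17M$. If $j=2$, we get $7M\le X\le9.5M$ and $Y\ge16M$. In both cases $V\in[4M,4.25M]$. The last claim follows because $\lambda/(2\Lambda)\le1\le M/2$.
\end{proof}

\section{Main theorem: proof}\label{sec:main-proof}

Genes shorter than $k_0$ are handled by a single-site statistic, which is a form of Lake's linear invariants~\cite{Lak87}. Fix distinct nontrivial characters $\chi,\chi'$. For a split $ab|cd$ of four leaves, let $N_{ab|cd}$ be the value of $\chi(\xi_a)\chi(\xi_b)\chi'(\xi_c)\chi'(\xi_d)$ at the first site of a gene.

\begin{proposition}[One site per gene]\label{prop:lake}
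There is a constant $c_4>0$ such that, for any four leaves, the split maximizing $\sum_{i=1}^mN^i_{ab|cd}$ is the split displayed by $S$, except with probability at most $2e^{-c_4mf^2}$.
\end{proposition}
\begin{proof}
Name the leaves so that $\{x,y\}$ is a cherry of the rooted restriction of $S$ and $yo|z$ fails. This is possible because at most one of $yo|z$ and $yz|o$ holds. Let $l$ be the total length of the four pendant edges of the unrooted gene tree, and let $l'$ be the length of its inner edge. By~\eqref{eq:fourier}, the conditional mean of $N_{ab|cd}$ is $e^{-l}$ if the gene tree displays $ab|cd$, and $e^{-l-l'}$ otherwise. Therefore
\[
\E[N_{xy|zo}-N_{xz|yo}\mid G]=\mathrm{sign}(B-A)\big(e^{-(A\wedge B)}-e^{-(A+B)/2}\big).
\]
This is antisymmetric in $(A,B)$, so $\neut$ contributes zero to its mean by Proposition~\ref{prop:sym}(a). By Proposition~\ref{prop:sym}(c), it is almost surely nonnegative on $\neut^c$. By Lemma~\ref{lem:wit}, it is at least $e^{-50M}(1-e^{-3M})$ on $\wit(f)$. The statements used here concern only $G$, so they apply to genes of any length. Thus $\E[N_{xy|zo}-N_{xz|yo}]\ge cf$. Exchanging $x$ and $y$ gives the same bound against the third split. Hoeffding's inequality completes the proof.
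\end{proof}

Call a quadruple \emph{good} if $r_1\vee r_2\ge\Delta/25$. The \emph{range} of a set of leaves is the largest difference between their depths.

\begin{lemma}[Supply of rulers]\label{lem:good}
\leavevmode
\begin{enumerate}
\item[(a)] For any distinct leaves $x,y,z$, there is a leaf $o$ such that $(x,y,z,o)$ or $(y,x,z,o)$ is good.
\item[(b)] If $\{a,b,c,d\}$ has range at least $\Delta/4$, then $(a,b,c,d)$ and $(b,a,d,c)$ are both good, or $(b,a,c,d)$ and $(a,b,d,c)$ are both good.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\Delta>0$, since otherwise every quadruple is good.

(a) Some leaf $e$ has $|h_e-h_x|\ge\Delta/2$. If $e\notin\{y,z\}$, take $o=e$. Otherwise $\{x,y,z\}$ has range at least $\Delta/2$. One of $x$ and $y$ has the largest or the smallest depth of the three. Placing that leaf first gives $r_1\ge\Delta/2$ for any $o$.

(b) Let $\eta=\Delta/25$, and suppose that each pair contains a quadruple that is not good. If one of these is $(x,y,z,o)$, the other is $(y,x,z,o)$ or $(x,y,o,z)$. In the two cases we have, respectively,
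\[
|h_x-h_y|\le|h_o-h_x|+|h_o-h_y|\le2\eta,
\qquad
|h_x-h_y|\le|h_y+h_z-2h_x|+|h_z-h_x|\le2\eta.
\]
Since $(x,y,z,o)$ is not good, it follows that $|h_z-h_x|\le3\eta$ and $|h_o-h_x|\le\eta$. The range is then at most $6\eta<\Delta/4$, a contradiction.
\end{proof}

\begin{prevproof}{Theorem}{thm:main}
Let $I_*=C_3\log(n/\eps)$, where $C_3$ is so large that $24n^4e^{-(c_3\wedge c_4)I_*}\le\eps$ for all $n\ge4$ and $\eps\in(0,1)$. Take $C_\star=\max\{18\sqrt{k_0}\,C_3,\ C_2,\ 2k_0\}$. We say that we are in the \emph{rooted case} if $k_i\ge C_\star\log(2/f)$ for all $i$. In that case all genes are long and have $k_i\ge k_0$.

Recall that a binary tree can be built in polynomial time from all of its quartets, and a rooted binary tree from all of its rooted triples~\cite{SS03}. If we are not in the rooted case and $mf^2\ge I_*$, the algorithm resolves every quartet by Proposition~\ref{prop:lake}, and a union bound finishes the proof. In all remaining cases,
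\begin{equation}\label{eq:short}
f^2\,\#\{i:k_i<k_0\}<I_*.
\end{equation}

\paragraph{Choice of designs.}
For $\gamma\in\{1,\frac12,\frac14,\dots\}$ consider the following two designs.
\begin{itemize}
\item The \emph{plain} design, defined for $\gamma\ge f$, uses the genes with $k_i\ge k_0$ and takes $v_i=f+k_i^{-1/2}+\gamma$.
\item The \emph{ruled} design uses the genes with $k_i\gamma^2\ge k_0$ and takes $v_i=f+k_i^{-1/2}+1/(\gamma\sqrt{k_i})$.
\end{itemize}
Let $I_{\rm P}(\gamma)$ and $I_{\rm R}(\gamma)$ be their sizes, which are $0$ if no gene qualifies. The algorithm selects the plain design with the largest $\gamma$ such that $I_{\rm P}(\gamma)\ge I_*$, and the ruled design with the smallest $\gamma$ such that $I_{\rm R}(\gamma)\ge I_*$, whenever these exist. The selection depends only on $f$, $\eps$, $n$ and the lengths. For each ordered quadruple, it runs Algorithm~1 with each selected design and each of the three rulers. We say that the quadruple \emph{fires} if one of these tests does.

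We claim that every good quadruple is tested with an adequate ruler. Let $\bar\sigma$ be the least power of $1/2$ that is at least $\sigma\vee f$. Let $\bar\Delta$ be the greatest power of $1/2$ that is at most $\Delta$. If $\Delta=0$, set $\bar\Delta=0$ and $I_{\rm R}(0)=0$. Consider a gene $i$.
\begin{itemize}
\item If $k_i<k_0$, then $1/w_i\le\sqrt{k_0}$.
\item If $k_i\bar\Delta^2\ge k_0$, then $v_i\le3w_i$ in the plain design at $\bar\sigma$ or in the ruled design at $\bar\Delta$, according to which term attains the minimum in~\eqref{eq:J}.
\item If $k_i\ge k_0>k_i\bar\Delta^2$, then $1/(\Delta\sqrt{k_i})\ge\sigma/(2\sqrt{k_0})$. Hence $v_i\le6\sqrt{k_0}\,w_i$ in the plain design at $\bar\sigma$.
\end{itemize}
Summing over genes,
\[
18\sqrt{k_0}\,I_*\le J\le6\sqrt{k_0}\,\big(f^2\,\#\{i:k_i<k_0\}+I_{\rm P}(\bar\sigma)+I_{\rm R}(\bar\Delta)\big).
\]
By~\eqref{eq:short}, either $I_{\rm P}(\bar\sigma)\ge I_*$ or $I_{\rm R}(\bar\Delta)\ge I_*$. In the first case the selected plain design has $\gamma\ge\sigma$, so ruler $0$ is adequate for every quadruple. In the second case the selected ruled design has $\gamma\le\Delta$, so ruler $1$ or $2$ is adequate for every good quadruple. This proves the claim.

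At most $6n^4$ tests are run. With probability at least $1-\eps$, none of those covered by Proposition~\ref{prop:vote}(a) fires, and all of those covered by Proposition~\ref{prop:vote}(b) fire. We work on this event.

\paragraph{The rooted case.}
Declare $xy|z$ whenever some quadruple $(x,y,z,o)$ fires. The genes are long, so every declaration is correct. By Lemma~\ref{lem:good}(a), every rooted triple of $S$ is declared.

\paragraph{The unrooted case.}
Declare the split $xy|zo$ whenever both $(x,y,z,o)$ and $(y,x,o,z)$ fire. The first firing implies that $xy|z$ or $zo|y$ holds. The second implies that $xy|o$ or $zo|x$ holds. We check the four combinations.
\begin{itemize}
\item If $xy|z$ and $xy|o$ hold, or if $zo|y$ and $zo|x$ hold, then $\{x,y\}$ or $\{z,o\}$ is a cherry of the restriction of $S$.
\item If $xy|z$ and $zo|x$ hold, then $\anc(x,y)$ and $\anc(z,o)$ lie on different sides of $\anc(x,z)$.
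\item If $zo|y$ and $xy|o$ hold, then they lie on different sides of $\anc(y,o)$.
\end{itemize}
In each case $S$ displays $xy|zo$, so every declaration is correct.

Now let $\{a,b,c,d\}$ have range at least $\Delta/4$, and let $\{a,b\}$ be a cherry of the rooted restriction of $S$. Then $ab|c$ and $ab|d$ hold, so each good quadruple among the four in Lemma~\ref{lem:good}(b) fires. By that lemma, $ab|cd$ is declared.

Finally, let $F$ be a set of four leaves on which nothing is declared. Its range is less than $\Delta/4$. Some leaf $e$ has depth at least $\Delta/2$ away from that of a member of $F$, and hence at least $\Delta/4$ away from those of all members. So $e\notin F$, and a split is declared on each of the four sets formed by $e$ and three members of $F$. These splits are the rooted triples of the restriction of $S$ to $F\cup\{e\}$, rerooted at $e$. They determine that restriction, and with it the split on $F$. The algorithm finds a leaf with four such declarations by exhaustive search. It thus obtains every quartet of $S$ in polynomial time.
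\end{prevproof}

\section{Voting test: analysis}\label{sec:vote}

\begin{prevproof}{Proposition}{prop:vote}
Set $c_1=c_2/8$. Choose $C_2$ so that long genes satisfy
\begin{equation}\label{eq:long}
10e^{-c_0k_i}\le c_1f/4.
\end{equation}
The constants $k_0$, $C_0$, $C_1$ and $c_3$ are chosen below, in this order.

\paragraph{Fluctuation of the votes.}
Condition on the $\sigma$-fields $\cF_i$ of all the genes. The list $\cL$ is then determined, because it depends only on the summaries. The votes are independent, with means $\beta_i$. Since $\sum_{i\in\cL}\alpha_i^2\le C_1I$, Hoeffding's inequality gives, for either sign,
\begin{equation}\label{eq:fluct}
\P\Big[\pm\sum_{i\in\cL}\alpha_i(s_i-\beta_i)\ge c_1I/2\Big]\le\exp\Big(-\frac{c_1^2I}{8C_1}\Big).
\end{equation}

\paragraph{Misleading genes.}
Write $\beta^\pm$ for the positive and negative parts of $\beta$. By Proposition~\ref{prop:sym}, $\beta>0$ requires that $\neut$ fail and that $A<B$. Suppose that the gene is also accepted and that $\err\le1$. By Proposition~\ref{prop:shape}(b), the only coalescence that can lie below the root is that of $x$ with $y$. As $\neut$ fails, this coalescence lies below $\anc(y,z)$, so $xy|z$ holds. Thus, if $xy|z$ fails, an accepted gene with $\beta>0$ must have $\err>1$. The event $\{\neut^c,\,A<B\}$ depends only on $G$, so Lemma~\ref{lem:dev} and Proposition~\ref{prop:sym}(c) give the first bound below. The second is symmetric.
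\begin{align}
\E[\beta^+\ind_{\rm accepted}]&\le10e^{-c_0k}\,(1\wedge\tau_{zo|y})&&\text{if $xy|z$ fails,}\label{eq:plus}\\
\E[\beta^-\ind_{\rm accepted}]&\le10e^{-c_0k}\,(1\wedge\tau_{yo|z})&&\text{if $xz|y$ fails.}\label{eq:minus}
\end{align}

\paragraph{Proof of (a).}
Under either hypothesis, the right side of~\eqref{eq:plus} is at most $c_1f/4$. Hence the sum of $\alpha_i\beta_i^+$ over the accepted genes has mean at most $c_1I/4$. By~\eqref{eq:chernoff}, this sum is less than $c_1I/2$ except with probability $e^{-c_1I/12}$. Together with~\eqref{eq:fluct}, this proves (a).

\paragraph{Proof of (b).}
If $j=0$, put $\gamma=1$, so that~\eqref{eq:adequate} holds for every $j$. Let
\[
\tau=\tau_{xy|z},\qquad p_i=\tau\wedge v_i\ge f,\qquad I'=\sum_{i\in\cM}\alpha_ip_i\ge I.
\]
Let $d_0\in[\lambda,D]$ be the weighted distance from $x$ to $\anc(x,y)$. Call a gene \emph{early} if it is accepted and its score is at most $\log(d_0/r_j)$, that is,
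\begin{equation}\label{eq:early}
r_j\widehat U\le e^{C_0v}d_0\widehat R_j.
\end{equation}
The early genes form an initial segment of the ranking. We proceed in three steps.

\medskip\noindent\emph{Step 1: informative genes are early.}
Choose $C_4$ with $10e^{-c_0C_4^2}\le1/4$. Take $k_0\ge8$ so large that
\begin{equation}\label{eq:k0}
\frac{C_4}{\sqrt{k_0}}\le\frac{\lambda}{50\Lambda}
\qquad\text{and}\qquad
10\sqrt k\,e^{-c_0k}\le\frac{c_1}4\quad\text{for all }k\ge k_0.
\end{equation}
Condition on a value of $G$ in $\wit(p)$. By Lemma~\ref{lem:dev}, with probability at least $3/4$,
\[
\err\le\frac{C_4}{\sqrt k}\le\frac{\lambda\gamma}{50\Lambda}.
\]
In that event, Lemma~\ref{lem:wit} shows that the gene is accepted and that $s=1$. Moreover $U\ge\lambda/\Lambda$ and $R_j\ge\gamma/(25\Lambda)\ge2\err$. Using $v\ge1/(\gamma\sqrt k)$, we get
\[
\log\frac{\widehat U}{\widehat R_j}\le\log\frac U{R_j}+\frac{\err}U+\frac{2\err}{R_j}\le\log\frac U{R_j}+Cv.
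\]
On $\wit(p)$ we have $U\le\rho(d_0+\mu_Uv)$. If $j\ne0$, then $R_j=\rho r_j$ and the rate cancels. If $j=0$, then $\log\rho\le\Lambda\sigma\le\Lambda v$, because $\rho\le1+\sigma$ when $\sigma<1$ and $\rho\le\Lambda$ when $\sigma=1$. In all cases $\log(U/R_j)\le\log(d_0/r_j)+Cv$. So the gene is early, provided that $C_0$ is a large enough constant.

Since $\wit(p)\subseteq\neut^c$, the event $\wit(p)\cap\{\text{early}\}$ belongs to $\cF$. Therefore
\[
\E[\beta^+\ind_{\rm early}]\ge\E[\beta\,\ind_{\rm early}\ind_{\wit(p)}]=\E[s\,\ind_{\rm early}\ind_{\wit(p)}]\ge\Big(\frac34-\frac14\Big)c_2p=4c_1p.
\]
By~\eqref{eq:chernoff}, except with probability $e^{-c_1I'/2}$,
\begin{equation}\label{eq:signal}
\sum_{i\text{ early}}\alpha_i\beta_i^+\ge2c_1I'.
\end{equation}

\medskip\noindent\emph{Step 2: the opposing bias is small.}
Since $xz|y$ fails, \eqref{eq:minus} applies. If the genes are long, its right side is at most $c_1p/4$ by~\eqref{eq:long}. If instead $xy|o$ holds, then $\anc(y,o)$ lies above $\anc(x,y)$, so $\tau_{yo|z}\le\tau$. Since $v\ge k^{-1/2}$, we have $1\wedge\tau\le\sqrt k\,p$, and the right side is again at most $c_1p/4$ by~\eqref{eq:k0}. Hence, except with probability $e^{-c_1I'/12}$,
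\begin{equation}\label{eq:oppose}
\sum_{i\text{ accepted}}\alpha_i\beta_i^-\le c_1I'/2.
\end{equation}

\medskip\noindent\emph{Step 3: few genes are early.}
We show that there is a constant $C_5\ge1$ with
\begin{equation}\label{eq:few}
\P[\text{early}]\le C_5v.
\end{equation}
If $j=0$ and $\sigma=1$, then $v\ge1$ and there is nothing to prove. We exclude this case. Let $d=h_x+(T_{xy}\wedge T_{xz})$. Because $xy|z$ holds, $d\ge d_0$. Each pair merges at rate at most $1/\mu_L$ per unit of level, so
\begin{equation}\label{eq:smallball}
\P[d\le d_0+\theta]\le2\theta/\mu_L\qquad\text{for all }\theta\ge0.
\end{equation}
Put $\rho_*=\lambda e^{-3C_0}/(4\Lambda D)$ and $\eta=\rho_*/25$. By Lemma~\ref{lem:dev},
\begin{equation}\label{eq:bigerror}
\P[\text{accepted},\ \err\ge\eta\gamma]\le10e^{-c_0\eta^2k\gamma^2}\le\frac C{\gamma\sqrt k}\le Cv.
\end{equation}

Now consider an early gene with $\err<\eta\gamma$. By Proposition~\ref{prop:shape}, $\rho d=U\le\widehat U+\err$. If $j=0$, then $\rho\ge1$, and~\eqref{eq:early} gives $d\le e^{C_0v}d_0+\err$. If $j\ne0$, then $R_j=\rho r_j$, so acceptance, \eqref{eq:adequate} and~\eqref{eq:early} give
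\[
\frac\lambda{2\Lambda}\le\widehat U\le e^{C_0v}d_0\Big(\rho+\frac{25\err}\gamma\Big).
\]
As $v\le3$ and $d_0\le D$, this forces $\rho+25\eta\ge2\rho_*$, that is, $\rho\ge\rho_*$. Dividing by $\rho$, we get $d\le e^{C_0v}d_0+C\err/\gamma$. So in both cases there is a constant $C_6$ with
\[
d-d_0\le C_6(v+\err/\gamma).
\]

For an integer $l\ge0$, the event $C_6vl\le d-d_0<C_6v(l+1)$ depends only on $G$. By~\eqref{eq:smallball}, it has probability at most $Cv(l+1)$. If $l\ge2$, an early gene in this event with $\err<\eta\gamma$ satisfies
\[
1>\err\ge(l-1)\gamma v\ge(l-1)/\sqrt k.
\]
By Lemma~\ref{lem:dev}, this has conditional probability at most $10e^{-c_0(l-1)^2}$. Summing over $l$ and adding~\eqref{eq:bigerror} proves~\eqref{eq:few}.

Set $C_1=2C_5$. By~\eqref{eq:few}, the sum of $\alpha_i^2$ over the early genes has mean at most $C_5\sum_i\alpha_i^2v_i=C_5I$. Except with probability $e^{-C_5I/3}$, it is at most $C_1I$, and then $\cL$ contains every early gene.

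\medskip\noindent\emph{Conclusion.}
If $\cL$ contains every early gene and both~\eqref{eq:signal} and~\eqref{eq:oppose} hold, then
\[
\sum_{i\in\cL}\alpha_i\beta_i\ge2c_1I'-c_1I'/2\ge\tfrac32c_1I.
\]
The test then fires unless the event in~\eqref{eq:fluct} occurs with the minus sign. Each of the four exceptional events has probability at most $e^{-c_3I}$ for a small enough constant $c_3$.
\end{prevproof}

\section{Lower bounds: proofs}\label{sec:lower}

Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use Le Cam's two-point method~\cite[Chapter~2]{Tsy09}. The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12(1-d_H^2/2)^2$, and the affinity $1-d_H^2/2$ is multiplicative over independent genes. Also $1-\theta\ge e^{-2\theta}$ for $0\le\theta\le3/4$. Hence, if the two laws of gene $i$ are at squared distance $d_i^2\le3/2$ for each $i$, then
\begin{equation}\label{eq:lecam}
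\text{one of the two error probabilities is at least }\ \tfrac14\exp\Big(-2\sum_id_i^2\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

As in~\cite{MR17}, we regard the genes that coalesce in the short edge as a sparse signal. We hide each of them among ordinary genes by moving all of its coalescences upward. When rates vary, we can move them further by slowing the gene down at the same time. The clock violation limits how far this can go.

\medskip
\begin{prevproof}{Theorem}{thm:lower}
In this proof constants may depend on $n$. Fix a gene of length $k$ and resolution $w$. Write the laws of its alignment $\xi$ under $S$ and $S'$ as
\[
P=P_0+P_1,\qquad P'=P_0+P_1'.
\]
Here $P_0$ is the contribution of the genealogies with no coalescence in the inner edge of the clade. It is the same for both twins and has mass $e^{-f}$. In particular $d_H^2(P,P')\le2(1-e^{-f})\le3/2$.

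For a measure $\nu$ of mass $|\nu|$ on alignments, put $K(\nu)=\sum_\xi\big(\sqrt{P_0+\nu}-\sqrt{P_0}\big)^2$. Then
\begin{equation}\label{eq:K}
K(\nu)\le|\nu|,\qquad K(\nu)\le\sum_\xi\frac{\nu(\xi)^2}{P_0(\xi)},\qquad K(\nu+\nu')\le2K(\nu)+2|\nu'|.
\end{equation}
Also $d_H^2(P,P')\le2K(P_1)+2K(P_1')$. By symmetry and~\eqref{eq:lecam}, it is enough to prove that
\[
K(P_1)\le Cf^2/w.
\]
Let $v=k^{-1/2}\vee\big(\sigma\wedge1/(\Delta\sqrt k)\big)\le1$, so that $w\le f+2v$. Let $\eta_0\le1/4$ be a small constant, fixed below, and let $C_7=1+2\mu_U/(\lambda\eta_0)$. If $v\le C_7f$, then $K(P_1)\le f\le Cf^2/w$. So we assume that $v>C_7f$, and we show that $K(P_1)\le Cf^2/v$.

\paragraph{Moving a gene tree.}
Let $H=\max_ah_a$. For $\eta>0$ we define a map $(T,\rho)\mapsto(T',\rho')$ that keeps the topology and acts in the same way on each level.
\begin{itemize}
\item \emph{Shift.} If $v=k^{-1/2}$, set $T'=T+\eta$, $\rho'=\rho$ and $b(\rho)=v$.
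\item \emph{Dilation.} Otherwise, set $T'+H=(1+\eta)(T+H)$, $\rho'=\rho/(1+\eta)$ and $b(\rho)=v\wedge(\rho-1)$.
\end{itemize}
We let $\eta$ range over $\cI(\rho)=[\eta_0b(\rho)/2,\ \eta_0b(\rho)]$. Let $\cA$ be the set of pairs $(T,\rho)$ that have a coalescence in the inner edge and satisfy $b(\rho)\ge C_7f$. Let $\nu$ be their contribution to $P_1$. For the shift, $\nu=P_1$. For the dilation we have $v\le\sigma$, and therefore
\begin{equation}\label{eq:prior}
|P_1-\nu|\le f\Big(\frac{C_7f}\sigma\Big)^2\le\frac{C_7f^2}v,
\qquad
\int\frac{\pi_\sigma(d\rho)}{b(\rho)}\le\frac1v+\frac2\sigma\le\frac3v.
\end{equation}
The final bounds in~\eqref{eq:prior} hold trivially for the shift.

Let $\|T\|$ be $H$ plus the highest level in $T$, and let $P_{T,\rho}$ be the conditional law of $\xi$. For $(T,\rho)\in\cA$ and $\eta\in\cI(\rho)$, we record three facts.

\begin{enumerate}
\item[(i)] \emph{The image is admissible and has no coalescence in the inner edge. A given image arises only from a set of $\eta$ of Lebesgue measure at most $Cf$.}

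Every internal node has level at least $\lambda-H$. So the map preserves the order of the nodes and raises each by at least $\lambda\eta>\mu_Uf$. This exceeds the weighted length of the inner edge, which proves the first claim. For the second, fix $T'$. As $\eta$ increases within $[0,1]$, the preimage level $T_{xy}$ decreases, at speed at least $\lambda/2$ while it lies in the inner edge. That edge has weighted length at most $\mu_Uf$.

\item[(ii)] \emph{We have $\varphi(T')\ge c\,\omega(T)\varphi(T)$, where $\omega(T)=e^{-C_8\eta_0\|T\|}$ and $C_8$ does not depend on $\eta_0$. For the dilation, the density of $\pi_\sigma$ at $\rho'$ is at least half of that at $\rho$.}

In~\eqref{eq:density}, the prefactor and the factor coming from the edges below the root lie between positive constants. Above the root, the number of lineages at level $t$ is one more than the number of nodes above $t$. The corresponding integral is therefore Lipschitz in $T$, and each level moves by at most $\eta_0\|T\|/\lambda$. Finally, $\eta\le(\rho-1)/4$ and $\eta\le1/4$ give $\rho'-1\ge(\rho-1)/2$.

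\item[(iii)] \emph{We have $\sum_\xi P_{T,\rho}(\xi)^2/P_{T',\rho'}(\xi)\le C$.}

Both maps preserve the lengths of all internal edges of the gene tree. The pendant edge at a leaf $a$ changes by $\rho\eta$ under the shift, and by $(\rho-\rho')(H-h_a)\le2\eta D\Delta$ under the dilation. Both changes are at most $C/\sqrt k$. Pendant edges have length at least $\lambda$, and on that range the logarithms of the JC transition probabilities are Lipschitz. So the probability of each site pattern changes by a factor $1+O(k^{-1/2})$. The $\chi^2$-divergence for one site is then at most $C/k$, and the sum is at most $(1+C/k)^k$.
\end{enumerate}

\paragraph{Comparison with $P_0$.}
For fixed $\eta$ the map is injective. Its Jacobian is $1$ for the shift and $(1+\eta)^{n-2}\ge1$ for the dilation. Change variables for each $\eta$ using (ii), and then integrate over $\eta$ using (i). This gives, for every $\xi$,
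\[
\int_{\cA}\int_{\cI(\rho)}\omega(T)\,P_{T',\rho'}(\xi)\,d\eta\ \varphi(T)\,dT\,\pi_\sigma(d\rho)\le Cf\,P_0(\xi).
\]
On the other hand,
\[
\nu(\xi)=\int_{\cA}\int_{\cI(\rho)}\frac{P_{T,\rho}(\xi)}{|\cI(\rho)|}\,d\eta\ \varphi(T)\,dT\,\pi_\sigma(d\rho).
\]
The Cauchy--Schwarz inequality now yields
\[
\frac{\nu(\xi)^2}{P_0(\xi)}\le Cf\int_{\cA}\int_{\cI(\rho)}\frac{P_{T,\rho}(\xi)^2}{\omega(T)\,|\cI(\rho)|^2\,P_{T',\rho'}(\xi)}\,d\eta\ \varphi(T)\,dT\,\pi_\sigma(d\rho).
\]
Summing over $\xi$ and using (iii), we get
\[
\sum_\xi\frac{\nu(\xi)^2}{P_0(\xi)}\le Cf\ \E\big[e^{C_8\eta_0\|T\|};\ \text{coalescence in the inner edge}\big]\int\frac{\pi_\sigma(d\rho)}{\eta_0\,b(\rho)}.
\]
Given the history below the root, the highest level is stochastically dominated by a sum of $n-1$ independent exponentials of mean $\mu_U$. Fix $\eta_0$ so that $C_8\eta_0\mu_U\le1/2$. The expectation is then at most $Cf$. With~\eqref{eq:K} and~\eqref{eq:prior}, we conclude that $K(P_1)\le Cf^2/v$.
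\end{prevproof}

\subsection{Proof of Theorem~\ref{thm:three}}

\begin{prevproof}{Theorem}{thm:three}
The rates are allowed by our definition, since a standard normal variable lies in $[-\log2,\log2]$ with probability greater than $1/2$. Let $\gamma=\Delta/2$, and define two phylogenies as follows.
\[
\begin{array}{c|ccc}
&\text{topology}&\text{inner edge}&\text{depths }(h_1,h_2,h_3)\\\hline
S&12|3&f&(1,\ 1+\gamma,\ 1+2\gamma)\\
S'&23|1&f(1+2\gamma)/(1-f)&(1,\ 1+\gamma/(1-f),\ 1+2\gamma)
\end{array}
\]
For small $f$ and $\gamma$, both lie in $\cS(f)$ and have clock violation $\Delta$.

Consider a genealogy with cherry $\{x,y\}$ and third leaf $z$. Let $a\ge0$ be the height of the first coalescence above $\anc(x,y)$, and let $b\ge0$ be the gap between the two coalescences. Put $g_e=h_e-\tau_{xy|z}$ for each leaf $e$. The edges of the unrooted gene tree have lengths
\begin{equation}\label{eq:star}
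\rho(g_x+a),\qquad\rho(g_y+a),\qquad\rho(g_z+a+2b),
\end{equation}
and these determine the law of the sequences.

Let $\psi$ be the standard normal density. Let $\nu$ be the law of $(z,\log\rho,a,b)$ that has density $\psi(\log\rho)e^{-3a-b}$ on $\{a,b\ge0\}$ for each of the three values of $z$. By~\eqref{eq:density}, the density of this vector under either phylogeny is $1+O(f)$ times that of $\nu$, except that it vanishes on the triangle $a+b<\tau_{xy|z}$, which has area $O(f^2)$. So both laws are within squared Hellinger distance $O(f^2)$ of $\nu$.

Write $g$ and $g'$ for the vectors belonging to $S$ and $S'$, and set
\[
\theta_1=\frac{1-2f}{1-f},\qquad\theta_2=1,\qquad\theta_3=\frac1{1-f}.
\]
Substitution shows that, for each of the three values of $z$,
\[
g'_x=\theta_zg_x,\qquad g'_y=\theta_zg_y,\qquad|\theta_zg_z-g'_z|\le\frac{2\gamma f}{1-f}.
\]
Hence the lengths~\eqref{eq:star} produced by $(\rho,a,b)$ under $S$ are produced under $S'$ by
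\[
\rho'=\rho/\theta_z,\qquad a'=\theta_za,\qquad b'=\theta_zb+\tfrac12(\theta_zg_z-g_z').
\]
Given $z$, the coordinates are independent under $\nu$. This map translates a normal coordinate by $O(f)$, rescales two exponential coordinates by $1+O(f)$, and translates one of the latter by $O(\gamma f)$. These operations cost $O(f^2)$, $O(f^2)$ and $O(\gamma f)$, respectively, in squared Hellinger distance. By the triangle and data-processing inequalities, the two laws of the alignment of a gene of any length are at squared distance $O(f^2+\gamma f)$. The theorem follows from~\eqref{eq:lecam}.
\end{prevproof}

\end{document}
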